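\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\begin{document}

\title[Supremum versus infimum of reflected Gaussian processes]
{Supremum versus infimum of reflected Gaussian processes on a discrete grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
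\maketitle

\noindent{\bf Abstract:}
Let $Q$ be the stationary storage process on the grid $\delta\Z$ fed by a centered Gaussian process $X$ with stationary increments. For a fixed window, let $h(u)$ and $g(u)$ be the probabilities that $Q$ exceeds $u$ somewhere and everywhere in the window, both divided by $\PP(Q(0)>u)$. We ask which pairs $(h,g)$ can occur as $u\to\infty$. Assuming only that $X$ has unbounded variance and asymptotically uncorrelated increments, we prove that
\[
h(u)+g(u)\ge 2-o(1)\qquad\text{and}\qquad h(u)g(u)\le 1+o(1).
\]
The second bound holds outside a set of levels of density zero, which in general cannot be omitted. Under the regularity conditions of D\k{e}bicki and Jasnovidov no levels are excluded, and we determine exactly the set of limits of $(h(u),g(u))$ as the input and the window vary. Both bounds come from a theorem of Erd\H{o}s--Ko--Rado type for the random set of overload times.

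\section{Introduction}

Let $X(t)$, $t\in\R$, be a centered Gaussian process with stationary increments, continuous paths, $X(0)=0$ and variance function $\sigma^2$. Given $c,\delta>0$, the stationary content of a buffer that is fed by $X$, drained at rate $c$ and updated at the times $\delta\Z$ can be represented as
\[
Q(t)=Q_{\delta,X}(t)=\sup_{s\ge t,\ s\in\delta\Z}\big(X(s)-X(t)-c(s-t)\big),\qquad t\in\delta\Z .
\]
With $[0,T]_\delta=[0,T]\cap\delta\Z$, put
\[
\psi(u)=\PP(Q(0)>u),\quad
\psi^{\sup}_{T,\delta}(u)=\PP\Big(\max_{t\in[0,T]_\delta}Q(t)>u\Big),\quad
\psi^{\inf}_{T,\delta}(u)=\PP\Big(\min_{t\in[0,T]_\delta}Q(t)>u\Big).
\]

In continuous time, asymptotics of the first probability were found in \cite{HP,Die}, of the second in \cite{Pit,DL}, and of the third in \cite{DK,DL}. For long-range dependent inputs the second and the third are asymptotically equivalent to the first. These equivalences are known as the {\it Piterbarg property} \cite{AS} and the {\it strong Piterbarg property} \cite{DK}. For related work on conditional limits, sojourns and high infima see \cite{AG,DHL,DHN}.

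The grid was treated by D\k{e}bicki and Jasnovidov \cite{DJ}. For smooth regularly varying $\sigma^2$, their results give the limits of
\[
h(u)=\frac{\psi^{\sup}_{T,\delta}(u)}{\psi(u)},\qquad g(u)=\frac{\psi^{\inf}_{T,\delta}(u)}{\psi(u)} .
\]
When $\sigma^2$ is asymptotically linear, the limits are two Pickands-type constants, whose values are rarely known. Since both are produced by the same input, one may ask:

\smallskip
{\it How do the two limits constrain each other, and which pairs can a Gaussian queue produce?}
\smallskip

We have not found this question in the literature. The answer is that $\psi$ lies between the geometric and the arithmetic mean of the other two probabilities:
\begin{equation}\label{means}
(1-o(1))\sqrt{\psi^{\sup}_{T,\delta}(u)\,\psi^{\inf}_{T,\delta}(u)}\ \le\ \psi(u)\ \le\ (1+o(1))\,\frac{\psi^{\sup}_{T,\delta}(u)+\psi^{\inf}_{T,\delta}(u)}2 .
\end{equation}
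This holds for each fixed $T$ and all inputs considered in \cite{DJ}. Conversely, every pair $h>1$, $g>0$ with $hg<1$ and $h+g\ge2$ occurs for some such input and some $T$. For general stationary sequences both inequalities in \eqref{means} fail.

Regular variation is not needed for \eqref{means}. It suffices that $\sigma^2$ is unbounded and the increments of $X$ are asymptotically uncorrelated, provided that a set of levels of density zero is removed in the left inequality. In the same generality we show that the probability of overload at a strict majority of finitely many given times is at most $(1+o(1))\psi(u)$. Markov's inequality gives only $2\psi(u)$.

The proof has two parts. First, we show that every subsequential limit law of the set of overload times is a mixture of the laws associated with H\"usler--Reiss distributions \cite{HR}. This step uses neither the asymptotics of $\psi$ nor the double-sum method. It combines Cameron--Martin shifts with a stationarity identity of the kind used for tail processes by Basrak and Segers \cite{BS}. The outcome is akin to Kabluchko's classification of stationary Gaussian particle systems \cite{Kab}.

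Second, we prove that each law in the mixture satisfies an analogue of the Erd\H{o}s--Ko--Rado theorem \cite{EKR} and of its product version for two families, see \cite{Tok}. Here the Pr\'ekopa--Leindler inequality is applied as in Maurey's proof of the Gaussian property $(\tau)$ \cite{Mau}. The Brunn--Minkowski inequality has been used in a similar way for intersections of congruent balls, see \cite{BN}. The link between exponential Gaussian suprema and convex geometry is due to Vitale \cite{Vit}.

{\it Outline of the paper.} Section \ref{s.prel} contains the assumptions and the limit theorem for the set of overload times. The inequalities and the description of all possible limits are stated in Section \ref{s.main}. Section \ref{s.ex} gives examples and counterexamples, and Section \ref{s.proofs} the proofs.

\section{Notation and preliminary results}\label{s.prel}

We write $\Phi$ for the standard normal distribution function and $\Psi=1-\Phi$. The conditions of \cite{DJ} are the following.

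\smallskip\noindent
{\bf A}: $\sigma^2\in C^2(0,\infty)$ varies regularly at infinity with index $2\alpha\in(0,2)$, and $(\sigma^2)'$ and $(\sigma^2)''$ are eventually monotone.

\smallskip\noindent
{\bf B}: The limit $\varphi=\lim_{t\to\infty}\sigma^2(t)/t\in[0,\infty]$ is positive if $\alpha=1/2$.

\smallskip\noindent
Most of our results need only the next condition.

\smallskip\noindent
{\bf C}: $\sigma^2$ is unbounded on $\delta\Z$, and $\cov\big(X(\delta),X((k+1)\delta)-X(k\delta)\big)\to0$ as $k\to\infty$.

\smallskip\noindent
The covariance in {\bf C} is half of a second difference of $\sigma^2$. Under {\bf A} the function $(\sigma^2)''$ has a limit, which is $0$ because $0\le\sigma^2(t)=o(t^2)$. Thus {\bf A} implies {\bf C}. Under {\bf C} the increments on the grid are ergodic, so $X(k\delta)/k\to0$ a.s.\ as $|k|\to\infty$, and $Q$ is finite. Also $\sigma(k\delta)>0$ for $k\neq0$, since otherwise $\sigma$ would be periodic.

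For a centered Gaussian process $\xi$ with continuous paths on a nonempty compact set $M$, let $Z_t=e^{\sqrt2\xi(t)-\var\xi(t)}$ and, as in \cite{DJ},
\[
\cH_\xi(M)=\EE\sup_{t\in M}Z_t,\qquad \cG_\xi(M)=\EE\inf_{t\in M}Z_t .
\]
If $M$ is finite, define a measure on the nonempty subsets $S$ of $M$ by
\begin{equation}\label{nu}
\nu^M_\xi(S)=\int_0^\infty\PP\big(\{t\in M:Z_t>y\}=S\big)\,dy
=\EE\Big(\min_{t\in S}Z_t-\max_{t\in M\setminus S}Z_t\Big)_+ ,
\end{equation}
where $\max\emptyset=0$. For a family $\cA$ of such subsets, $\nu^M_\xi(\cA)=\sum_{S\in\cA}\nu_\xi^M(S)$. The total mass is $\cH_\xi(M)$, the set $M$ has mass $\cG_\xi(M)$, and each {\it star} $\{S:t\in S\}$ has mass $1$.

Write $\sqrt2\xi(t)=\langle a_t,N\rangle$, where $N$ is a standard Gaussian vector in $\R^d$ with density $p$. Then
\begin{equation}\label{ratio}
Z_t=p(N-a_t)/p(N).
\end{equation}
Hence \eqref{nu} is a Lebesgue integral of a function of the densities $p(\cdot-a_t)$, and it is unchanged by isometries of the configuration $(a_t)$. In other words, $\nu_\xi^M$ depends only on the numbers $\var(\xi(t)-\xi(s))$.

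For finite $M\subset\delta\Z$ and $\lambda\in[0,\infty)$, let $\mu^M_\lambda=\nu^M_{\lambda X/\sqrt2}$. In particular $\mu_0^M$ is the unit mass at $M$. Let $\mu^M_\infty$ give mass $1$ to each singleton and $0$ to all other sets. The set of overload times is
\[
O_u=\{t\in\delta\Z:Q(t)>u\}.
\]
A Borel set $\cU\subset(0,\infty)$ has {\it density one} if $|\cU\cap(0,R)|/R\to1$ as $R\to\infty$.

\begin{theo}\label{t.limit}
Suppose that {\bf C} holds.

(i) Every sequence of levels $u\to\infty$ has a subsequence along which, for some probability measure $\pi$ on $[0,\infty]$,
\begin{equation}\label{mix}
\frac{\psi(u+x)}{\psi(u)}\to\int e^{-\lambda x}\,\pi(d\lambda),\qquad
\frac{\PP(O_u\cap M=S)}{\psi(u)}\to\int\mu_\lambda^M(S)\,\pi(d\lambda)
\end{equation}
for all $x>0$, all finite $M\subset\delta\Z$ and all nonempty $S\subset M$.

(ii) There is a set $\cU$ of density one such that $\pi$ is a point mass whenever the levels belong to $\cU$. If $\psi(u+1)/\psi(u)$ converges as $u\to\infty$, one can take $\cU=(0,\infty)$.

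(iii) Under {\bf A} and {\bf B}, $\pi$ is always the point mass at $2c/\varphi\in[0,\infty]$, so one can take $\cU=(0,\infty)$.
\end{theo}

From now on $\cU$ denotes this set. It depends only on $X$, $c$ and $\delta$. Part (iii) is the only place where we use results of \cite{DJ}, namely the following consequences of Theorems 2.1 and 3.1 there. Under {\bf A} and {\bf B}, as $u\to\infty$,
\begin{align}
&h(u)\to1+[T/\delta]\ \text{ if }\varphi=0,\qquad h(u)\to1\ \text{ if }\varphi=\infty,\label{DJ1}\\
&\psi(u)\sim \mathbb C\,\frac{u}{m(u)}\Psi(m(u))\ \text{ if }\varphi\in(0,\infty),\qquad m(u)=\inf_{s>0}\frac{u+cs}{\sigma(s)},\label{DJ2}
\end{align}
where $[\cdot]$ is the integer part and $\mathbb C>0$ is a constant.

\section{Main Results}\label{s.main}

In all statements the window is fixed while $u\to\infty$.

\begin{theo}\label{t.main}
If {\bf C} holds, then for every $T\ge0$
\[
\liminf_{u\to\infty}\big(h(u)+g(u)\big)\ge2,\qquad
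\limsup_{u\to\infty,\ u\in\cU}h(u)g(u)\le1 .
\]
\end{theo}

Proposition \ref{p.irr} shows that under {\bf C} alone the restriction to $\cU$ cannot be omitted. The next theorem shows that the two bounds are sharp.

\begin{theo}\label{t.range}
Fix $c,\delta>0$. As $X$ ranges over the inputs satisfying {\bf A} and {\bf B}, and $T$ ranges over $(0,\infty)$, the set of values of $\lim_{u\to\infty}(h(u),g(u))$ is exactly
\[
\{(1,1)\}\ \cup\ \big\{(h,g):h>1,\ g>0,\ h+g\ge2,\ hg<1\big\}\ \cup\ \{(k,0):k=2,3,\dots\}.
\]
\end{theo}

\begin{remark}
For limits with $g>0$ the two bounds read
\[
1-g\le h-1\le(1-g)/g .
\]
So if either of the two Piterbarg properties holds up to a small error, the other holds with the same error to first order, however many points the window has. The union bound used in the proof of \cite[Theorem 3.3]{DJ} gives $h-g\le n(h-1)$ for a window of $n$ points.
\end{remark}

Theorem \ref{t.main} is an instance of a statement about arbitrary overload patterns. Two families $\cA,\cB$ of nonempty sets are {\it cross-intersecting} if $S\cap S'\ne\emptyset$ for all $S\in\cA$ and $S'\in\cB$. The family $\cA$ is {\it intersecting} if this holds with $\cB=\cA$. Stars are intersecting, and asymptotically no intersecting family is more likely than a star.

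\begin{theo}\label{t.ekr}
Suppose that {\bf C} holds. Let $\cA,\cB$ be families of nonempty subsets of a finite set $M\subset\delta\Z$. If $\cA$ is intersecting, then
\[
\limsup_{u\to\infty}\frac{\PP(O_u\cap M\in\cA)}{\psi(u)}\le1 .
\]
If $\cA$ and $\cB$ are cross-intersecting, then
\[
\limsup_{u\to\infty,\ u\in\cU}\frac{\PP(O_u\cap M\in\cA)\,\PP(O_u\cap M\in\cB)}{\psi(u)^2}\le1 .
\]
\end{theo}

\begin{cor}\label{c.soj}
Suppose that {\bf C} holds, let $M\subset\delta\Z$ have $n$ points, and let $J_u=\#(O_u\cap M)$. Then, as $u\to\infty$,
\begin{align*}
\PP(J_u>n/2)&\le(1+o(1))\psi(u),\\
\sum_{j=1}^k j\,\PP(J_u=n-j)&\le\sum_{j=1}^k j\,\PP(J_u=j)+o(\psi(u)),&& 1\le k<n/2,\\
\PP(J_u\ge k)\,\PP(J_u\ge n+1-k)&\le(1+o(1))\psi(u)^2,&& 1\le k\le n,\ u\in\cU .
\end{align*}
\end{cor}

The majority in the first line has to be strict. For $M=\{0,\delta\}$ and fractional Brownian input with $H<1/2$, \eqref{DJ1} gives $\PP(J_u\ge n/2)\sim2\psi(u)$.

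The underlying inequalities for the constants hold for every Gaussian process, with no stationarity assumption.

\begin{theo}\label{t.const}
Let $\xi$ be a centered Gaussian process with continuous paths on a nonempty compact set $M$.

(i) If $M$ is finite and $\cA,\cB$ are cross-intersecting, then $\nu_\xi^M(\cA)\,\nu_\xi^M(\cB)\le1$.

(ii) We have $2-\cH_\xi(M)\le\cG_\xi(M)\le1/\cH_\xi(M)$.

(iii) Let $M$ be finite, and let $k$ be the number of a.s.\ distinct variables among $\xi(t)$, $t\in M$. Equality holds on the left in (ii) if and only if $k\le2$, and on the right if and only if $k=1$.
\end{theo}

\section{Examples}\label{s.ex}

\subsection{Fractional Brownian motion and integrated processes.}
Let $X=B_H$ and $T\ge2\delta$. The limit of $(h(u),g(u))$ is $(1+[T/\delta],0)$ for $H<1/2$ and $(1,1)$ for $H>1/2$. For $H=1/2$ it lies strictly between the line $h+g=2$ and the hyperbola $hg=1$, by Theorem \ref{t.const}(iii).

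Next let $X(t)=\int_0^t\zeta(s)\,ds$, where $\zeta$ is a continuous stationary centered Gaussian process with covariance function $R$. Condition {\bf C} holds as soon as $R(t)\to0$ and $\sigma^2$ is unbounded. This includes oscillating covariances such as $R(t)=e^{-|t|}\cos t$, for which {\bf A} fails.

\subsection{Non-Gaussian sequences.}
Let $\ve_t$, $t\in\Z$, be independent standard exponential variables and let $P\subset\Z$ be finite. Replace $Q(t)$ by the stationary sequence $\max_{j\in P}\ve_{t-j}$, and take the window $\{0,1,2\}$. At high levels the exceedances come in translates of $P$, so the limits are found by counting translates. For $P=\{0,1,3,4\}$ we get $(h,g)=(7/4,0)$, so $h+g<2$. For $P=\{1,\dots,20\}\cup\{30\}$ we get $(h,g)=(25/21,18/21)$, so $hg>1$.

\subsection{An input with many time scales.}
At exceptional levels, isolated overloads and very long overloads can have comparable probabilities.

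\begin{prop}\label{p.irr}
Let $\delta=1$, $T=2$ and $c>0$. There are an input satisfying {\bf C} and levels $u_j\to\infty$ such that $(h(u_j),g(u_j))\to(3/2,3/4)$. In particular, $h(u_j)g(u_j)\to9/8$.
\end{prop}

\section{Proofs}\label{s.proofs}

Replacing $X(t)$ by $X(\delta t)$ and $c$ by $c\delta$, we assume that $\delta=1$. Put $Y(t)=X(t)-ct$. Under {\bf C} the second differences of $\sigma^2$ tend to $0$, and therefore
\begin{equation}\label{growth}
\sigma^2(k+1)-\sigma^2(k)=o(k),\qquad \sigma^2(k)=o(k^2),\qquad k\to\infty .
\end{equation}
We need two lemmas, which are proved at the end of the section.

\begin{lem}\label{l.coord}
Suppose that {\bf C} holds. For every integer $K\ge1$ there are an integer $L_K>K$ and variables $\Lambda_K$, $N_K$ and $U_K(t)$, $|t|\le K$, in the linear span of $X(-K),\dots,X(K)$, with the following properties.

(a) $-X(t)=U_K(t)-\frac12\sigma^2(t)\Lambda_K-tN_K$ for all integers $|t|\le K$.

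(b) $\Lambda_K$, $N_K$ and the vector $U_K$ are independent, and $\var\Lambda_K+\var N_K\to0$ as $K\to\infty$.

(c) For all integers $s\ge L_K$ and $|t|\le K$,
\[
|\cov(X(s),\Lambda_K)-1|\le1/K,\qquad|\cov(X(s),U_K(t))|\le1/K .
\]
\end{lem}

\begin{lem}\label{l.real}
Let $(W_0,\dots,W_n)$ be a centered Gaussian vector whose successive differences have a nonsingular Toeplitz covariance matrix. There is an input $X$ satisfying {\bf A} and {\bf B}, with $\varphi\in(0,\infty)$, such that $(2cX(k)/\varphi)_{0\le k\le n}$ has the law of $(W_k-W_0)_{0\le k\le n}$.
\end{lem}

\subsection{Proof of Theorem \ref{t.limit}.}
Throughout the proof of (i), times are integers.

\smallskip
\underline{\it Step 1: passing to a limit.}
Let
\[
E_{K,u}=\Big\{\max_{-K\le s,t\le L_K}(Y(s)-Y(t))>u\Big\}.
\]
For fixed $K$ there is $s_0\geq1$ with $\sigma(s_0)>\max_{0\le k\le K+L_K}\sigma(k)$. Since $\psi(u)\ge\Psi((u+cs_0)/\sigma(s_0))$, a union bound gives $\PP(E_{K,u})=o(\psi(u))$. We let $K=K(u)\to\infty$ so slowly that this remains true.

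Put $V=\sup_{s\ge L_K}Y(s)\le Q(0)$ and $\Sigma_K=c-N_K$. On $\{Q(0)>u\}\setminus E_{K,u}$ we have $V>u\ge Y(s)$ for $-K\le s\le L_K$. On this event, therefore,
\begin{equation}\label{local}
Q(t)=V-Y(t)=V+t\Sigma_K+U_K(t)-\tfrac12\sigma^2(t)\Lambda_K,\qquad|t|\le K .
\end{equation}

Let $\PP_u=\PP(\,\cdot\,|\,Q(0)>u)$, with expectation $\EE_u$, and set $U_K(t)=0$ for $|t|>K$. A countable power of $[-\infty,\infty]$ is compact and metrizable. So along a subsequence, under $\PP_u$,
\[
\Big((Q(t)-u)_{t},\ (Q(t+1)-Q(t))_{t},\ \Lambda_K,\ \Sigma_K,\ (U_K(t))_t\Big)
\ \Longrightarrow\ \big((q_t)_t,\ (d_t)_t,\ \Lambda,\ \Sigma,\ (U(t))_t\big),
\]
where the limits may be infinite. Since $\PP_u(V=Q(0))\to1$, also $V-u\Rightarrow q_0\in[0,\infty]$, jointly with the other variables.

\smallskip
\underline{\it Step 2: Cameron--Martin shifts.}
Fix $x>0$ and a continuous $f\ge0$ on $[-\infty,\infty]^3$ that vanishes when its first argument is at most $x$. Let $w$ be a linear combination of $\Lambda_K$ and the $U_K(t)$. The Cameron--Martin formula gives
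\begin{equation}\label{CM}
\EE\Big[f(V-u,\Lambda_K,\Sigma_K)\,e^{w-\var(w)/2}\Big]
=\EE f\big(V^w-u,\ \Lambda_K+\cov(\Lambda_K,w),\ \Sigma_K\big),
\end{equation}
where $V^w=\sup_{s\ge L_K}\big(Y(s)+\cov(X(s),w)\big)$.

First take $w=\theta\Lambda_K$ with $\theta\in(-\infty,x)$. By Lemma \ref{l.coord}, $|V^w-V-\theta|\le|\theta|/K$, while $\var w$ and $\cov(\Lambda_K,w)$ tend to $0$. For large $u$ both integrands in \eqref{CM} vanish outside $\{V>u\}$, so $\EE$ may be replaced by $\EE_u$. The right side is then at most $\max f$. These bounds hold for all $\theta$ in an open interval containing $0$. Hence they give uniform integrability, and they show that $\Lambda$ is finite on $\{q_0>0\}$. In the limit,
\[
\EE\big[f(q_0,\Lambda,\Sigma)e^{\theta\Lambda}\big]=\EE f(q_0+\theta,\Lambda,\Sigma).
\]
For $\theta=-a<0$ the number $x>0$ is arbitrary, so the identity extends to all Borel $f\geq0$ that vanish when the first argument is nonpositive. In particular, for Borel $B\subset\R$,
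\[
\PP(a<q_0<\infty,\ \Lambda\in B)=\EE\big[e^{-a\Lambda};\ 0<q_0<\infty,\ \Lambda\in B\big].
\]
Thus on $\{0<q_0<\infty\}$ we have $\Lambda>0$, and given this event and $\Lambda$, the variable $q_0$ is exponential with rate $\Lambda$.

Next take a finite sum $w=\sum_t\theta_tU_K(t)$. Now $|V^w-V|\le\sum_t|\theta_t|/K$, $\cov(\Lambda_K,w)=0$ and $\var w\to\var\sum_t\theta_tX(t)$. The same reasoning shows that $U$ is finite on $\{q_0>0\}$ and that
\[
\EE\big[f(q_0,\Lambda,\Sigma)\,e^{\sum_t\theta_tU(t)}\big]=\EE f(q_0,\Lambda,\Sigma)\cdot\EE e^{\sum_t\theta_tX(t)} .
\]
So, given $q_0>0$, the sequence $U$ is a copy of $X$ independent of $(q_0,\Lambda,\Sigma)$. By \eqref{local}, on $\{q_0>0\}$,
\begin{align}
d_t&=\Sigma+U(t+1)-U(t)-\tfrac12\Lambda\big(\sigma^2(t+1)-\sigma^2(t)\big),\label{dt}\\
q_t&=q_0+t\Sigma+U(t)-\tfrac12\Lambda\sigma^2(t),\qquad t\neq0,\label{qt}
\end{align}
the latter whenever $q_0+t\Sigma$ is not of the form $\infty-\infty$.

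\smallskip
\underline{\it Step 3: the slope $\Sigma$.}
By \eqref{dt}, \eqref{growth} and $U(k)/k\to0$, almost surely on $\{q_0>0\}$,
\begin{equation}\label{avg}
\Sigma=\lim_{k\to\infty}\frac1{2k}\sum_{j=-k}^{k-1}d_{t+j}\qquad\text{for every }t .
\end{equation}
Fix $t\ge1$. Stationarity of $Q$ gives, for Borel sets $D$,
\[
\PP\big((d_j)_j\in D,\ q_0>0,\ q_t>0\big)=\PP\big((d_{j-t})_j\in D,\ q_{-t}>0,\ q_0>0\big).
\]
Indeed, the corresponding identity for continuous test functions with compact support in $\{q_0>0,q_t>0\}$ holds exactly under $\PP_u$ and passes to the limit. In view of \eqref{avg},
\begin{equation}\label{sym}
\PP(\Sigma>0,\ q_0>0,\ q_t>0)=\PP(\Sigma>0,\ q_0>0,\ q_{-t}>0).
\end{equation}

On $\{\Sigma>0,\ q_0=\infty\}$ we have $q_t=\infty$ by \eqref{qt}. On $\{\Sigma>0,\ 0<q_0<\infty\}$,
\[
\PP(q_{\pm t}>0\mid q_0,\Lambda,\Sigma)=\Phi\Big(\frac{q_0\pm t\Sigma-\Lambda\sigma^2(t)/2}{\sigma(t)}\Big),
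\]
which is strictly larger for the plus sign, also when $\Sigma=\infty$. Therefore \eqref{sym} forces $\PP(\Sigma>0,\ 0<q_0<\infty)=0$, and $q_{-t}>0$ a.s.\ on $\{\Sigma>0,\ q_0=\infty\}$. The case $\Sigma<0$ is symmetric, and on $\{\Sigma=0,\ q_0=\infty\}$ all $q_t$ equal $\infty$. We conclude that almost surely
\begin{equation}\label{two}
\Sigma=0\ \text{ on }\{0<q_0<\infty\},\qquad q_t>0\ \text{ for all }t\ \text{ on }\{q_0=\infty\}.
\end{equation}
Together with \eqref{qt}, this gives $\PP(q_0>0,\ q_t=0)=0$ for all $t$.

\smallskip
\underline{\it Step 4: vanishing overshoot.}
Fix $t\ne0$. We show that $q_t<0$ a.s.\ on $\{q_0=0\}$. For $x,\ve>0$, stationarity and the portmanteau theorem give
\[
\PP(q_0=0,\ q_t>x)\le\liminf\frac{\PP(u<Q(0)<u+\ve,\ Q(t)>u+x)}{\psi(u)}
\le\PP(0\le q_{-t}\le\ve,\ q_0\ge x).
\]
The right side tends to $0$ as $\ve\to0$, by Step 3. So $\PP(q_0=0,\ q_t>0)=0$.

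To exclude $q_0=q_t=0$, condition on the residual of the regression of the sequence $X$ on $X(t)$. The set of values of $X(t)$ for which $Q(0)\le u$ is then an intersection of half-lines, hence an interval. Let $\ve\le1$. If the complement of this interval meets $[ct-\ve,ct+\ve]$, it contains a half-line starting there. In that case it has conditional probability at least $\Psi((c|t|+1)/\sigma(t))$. Since $\PP(|Y(t)|\le\ve)\le\ve/\sigma(t)$, averaging over the residual yields
\[
\PP_u(|Y(t)|\le\ve)\le\frac{\ve}{\sigma(t)\,\Psi((c|t|+1)/\sigma(t))}.
\]
By \eqref{local}, $Y(t)=Q(0)-Q(t)$ with $\PP_u$-probability tending to $1$. Hence $\PP(q_0=q_t=0)=0$.

\smallskip
\underline{\it Step 5: proof of (i).}
Let $\pi$ be the law of the variable that equals $0$ on $\{q_0=\infty\}$, $\Lambda$ on $\{0<q_0<\infty\}$ and $\infty$ on $\{q_0=0\}$. The first limit in \eqref{mix} follows from Step 2.

Both sides of the second limit are invariant under translations of $(M,S)$, so assume that $0\in S$. Since $\PP(q_t=0)=0$ for $t\ne0$,
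\[
\PP_u(O_u\cap M=S)\to\PP\big(q_t>0\text{ for }t\in S\setminus\{0\},\ \ q_t<0\text{ for }t\in M\setminus S\big).
\]
By \eqref{two} and Step 4, the events $\{q_0=\infty\}$ and $\{q_0=0\}$ contribute $\pi(\{0\})\mu_0^M(S)$ and $\pi(\{\infty\})\mu_\infty^M(S)$. Given $0<q_0<\infty$ and $\Lambda=\lambda$, the variable $y=e^{-\lambda q_0}$ is uniform on $(0,1)$ and independent of $U$. Moreover, $q_t>0$ if and only if $e^{\lambda U(t)-\lambda^2\sigma^2(t)/2}>y$. Only $y<1$ contributes to \eqref{nu}, because $0\in S$ and $Z_0=1$. So the conditional probability is $\mu_\lambda^M(S)$, and (i) follows.

\smallskip
\underline{\it Proof of (ii).}
Let $\rho(u)=\psi(u+1)/\psi(u)\in(0,1]$ and $\Delta(u)=\rho(u+1)-\rho(u)$. Take a sequence along which \eqref{mix} holds, and put $m_j=\int e^{-j\lambda}\pi(d\lambda)$. If $m_1>0$, then $\Delta(u)\to(m_2-m_1^2)/m_1\ge0$, and this limit vanishes only if $\pi$ is a point mass. If $m_1=0$, then $\pi$ is the point mass at $\infty$ and $\Delta(u)\ge-\rho(u)\to0$.

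Consequently $\liminf_{u\to\infty}\Delta(u)\ge0$. Also $|\int_0^R\Delta(u)\,du|\le1$ for all $R$, since the integral telescopes. It follows that $R^{-1}\int_0^R|\Delta(u)|\,du\to0$. By the Koopman--von Neumann lemma, $\Delta(u)\to0$ along a set $\cU$ of density one, and this set has the required property. If $\rho$ converges, then $\Delta(u)\to0$ without restriction.

\smallskip
\underline{\it Proof of (iii).}
The total mass of $\mu_\lambda^{\{0,1\}}$ is $2\Phi(\lambda\sigma(1)/2)$, which increases strictly from $1$ to $2$ on $[0,\infty]$. So \eqref{DJ1} with $T=1$ settles the cases $\varphi=0$ and $\varphi=\infty$.

Let $\varphi\in(0,\infty)$. Since $\sigma^2(s)\sim\varphi s$, a minimizer $s_u$ in \eqref{DJ2} satisfies $s_u\sim u/c$, and $m(u)\sim2\sqrt{cu/\varphi}$. From
\[
x/\sigma(s_{u+x})\le m(u+x)-m(u)\le x/\sigma(s_u)
\]
we get $m^2(u+x)-m^2(u)\to4cx/\varphi$. By \eqref{DJ2}, $\psi(u+x)/\psi(u)\to e^{-2cx/\varphi}$ for all $x>0$, which identifies $\pi$. \qed

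\subsection{Proof of Theorem \ref{t.const}.}
We use the Pr\'ekopa--Leindler inequality: if $f_1,f_2,f_3\ge0$ are integrable on $\R^d$ and $f_1(x)f_2(y)\le f_3(\frac{x+y}2)^2$ for all $x,y$, then $\int f_1\int f_2\le(\int f_3)^2$. If equality holds and the integrals are positive, then $f_1$ is a.e.\ a constant multiple of a translate of $f_3$, see \cite{Dub}.

(i) We may assume that both families are nonempty. In the notation of \eqref{ratio}, put
\[
f_\cA(x)=\max_{S\in\cA}\min_{t\in S}p(x-a_t).
\]
If $\{t:Z_t>y\}\in\cA$, then $y<\max_{S\in\cA}\min_{t\in S}Z_t$. Hence $\nu_\xi^M(\cA)\le\int f_\cA$.

Given $x,y\in\R^d$, choose $S\in\cA$ and $S'\in\cB$ that attain $f_\cA(x)$ and $f_\cB(-y)$, and pick $t\in S\cap S'$. Since $|x-a_t|^2+|y+a_t|^2\ge|x+y|^2/2$,
\[
f_\cA(x)f_\cB(-y)\le p(x-a_t)\,p(y+a_t)\le p\Big(\frac{x+y}2\Big)^2 .
\]
Therefore $\int f_\cA\int f_\cB\le1$.

(ii) Let $M$ be finite. The family of all nonempty sets and the family $\{M\}$ are cross-intersecting, so $\cH_\xi(M)\cG_\xi(M)\le1$.

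For the lower bound, let $\#M\ge2$, $t\in M$ and $M'=M\setminus\{t\}$. In the star at $t$, replace the member $\{t\}$ by $M'$. The new family is still intersecting, so by (i) its mass $1-\nu_\xi^M(\{t\})+\nu_\xi^M(M')$ is at most $1$. By \eqref{nu}, this says that
\[
\cG_\xi(M')-\cG_\xi(M)=\nu_\xi^M(M')\le\nu_\xi^M(\{t\})=\cH_\xi(M)-\cH_\xi(M').
\]
Thus $\cH_\xi+\cG_\xi$ does not decrease when a point is added, and it equals $2$ on singletons. For compact $M$, let finite sets increase to a dense subset and use monotone and dominated convergence.

(iii) If $k\le2$, then $\cH_\xi(M)+\cG_\xi(M)=2$, and if $k=1$ both constants equal $1$.

Suppose that $\cH_\xi(M)\cG_\xi(M)=1$. By the equality case, the continuous function $\max_tp(\cdot-a_t)$ is a multiple of a translate of $p$. It then has a single maximum point, so $k=1$.

Finally let $k\ge3$. By the monotonicity just proved, we may assume that $M$ has three points and the $a_t$ are distinct. Then $\cH_\xi(M)+\cG_\xi(M)=3-\int f_\cA$, where $\cA$ is the intersecting family of sets with at least two points. If $\int f_\cA=1$, the equality case gives $f_\cA=p(\cdot-b)$ for some $b$. But $f_\cA(b)=p(0)$ requires two of the $a_t$ to equal $b$. So $\int f_\cA<1$. \qed

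\subsection{Proofs of Theorems \ref{t.ekr} and \ref{t.main} and of Corollary \ref{c.soj}.}
For cross-intersecting $\cA,\cB$ and every $\lambda\in[0,\infty]$,
\begin{equation}\label{all}
\mu_\lambda^M(\cA)\,\mu_\lambda^M(\cB)\le1 .
\end{equation}
For $\lambda<\infty$ this is Theorem \ref{t.const}(i). For $\lambda=\infty$, note that if both families contain singletons, then each contains exactly one.

It suffices to bound the limits along sequences for which \eqref{mix} holds. If $\cA$ is intersecting, then $\mu_\lambda^M(\cA)\le1$ for all $\lambda$, and we integrate with respect to $\pi$. If the levels lie in $\cU$, then $\pi$ is a point mass and \eqref{all} applies directly. This proves Theorem \ref{t.ekr}.

The second claim of Theorem \ref{t.main} is the case $M=[0,T]_\delta$, with $\cA$ the family of all nonempty sets and $\cB=\{M\}$. For the same families, $\mu_\lambda^M(\cA)+\mu_\lambda^M(\cB)\ge2$. This follows from Theorem \ref{t.const}(ii) if $\lambda<\infty$, and from the definition if $\lambda=\infty$. Integration with respect to $\pi$ gives the first claim.

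The first and third lines of Corollary \ref{c.soj} follow from Theorem \ref{t.ekr}, because two subsets of $M$ whose sizes add up to more than $n$ intersect. For the second line we use families that are standard in extremal set theory, see \cite{EFK}:
\[
\cA_t=\{S:t\in S,\ \#S>k\}\cup\{S:\#S\ge n-k\},\qquad t\in M .
\]
Each $\cA_t$ is intersecting. Comparing it with the star at $t$ gives
\[
\PP(t\notin O_u,\ J_u\ge n-k)\le\PP(t\in O_u,\ J_u\le k)+o(\psi(u)),
\]
and it remains to sum over $t\in M$. \qed

\subsection{Proof of Theorem \ref{t.range}.}
Let $M=[0,T]_\delta$. By Theorem \ref{t.limit}(iii) the limit $(h,g)$ exists, and there are three cases. If $\#M=1$ or $\varphi=\infty$, it is $(1,1)$. If $\#M\ge2$ and $\varphi=0$, it is $(\#M,0)$. Otherwise it is $(\cH_\eta(M),\cG_\eta(M))$ with $\eta=\sqrt2cX/\varphi$. In the last case $g>0$, and $h>1$ because $\sigma(1)>0$. Theorem \ref{t.const} gives $h+g\ge2$ and $hg<1$. So every limit lies in the stated set.

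Conversely, fractional Brownian motions give $(1,1)$ and all the points $(k,0)$. Multiples of Brownian motion with $T=1$ give $(2\Phi(r),2\Psi(r))$ for all $r>0$, which is the part of the set on the line $h+g=2$ with $0<g<1$. It remains to realize the points of
\[
D=\{(h,g):h>1,\ g>0,\ h+g>2,\ hg<1\}.
\]

Let $N,\ve_0,\ve_1,\dots$ be independent standard normal variables. For $b,r>0$ and $n\ge2$ put
\[
W_k=\frac{b\,\ve_k}{\sqrt{2\ln n}}+(-1)^krN,\qquad 0\le k\le2n-1 .
\]
Let $F_n(b,r)$ be the pair of constants $(\cH,\cG)$ of the vector $W/\sqrt2$. The map $F_n$ is continuous. The vector $W$ is stationary with nonsingular covariance matrix, and the constants depend only on the variances of its differences. So by Lemma \ref{l.real} every value of $F_n$ is realized, with $T=2n-1$.

The maximum of $n$ independent standard normal variables, divided by $\sqrt{2\ln n}$, tends to $1$ in probability. By Gaussian concentration, each of its exponential moments is bounded in $n$. We apply this to $\pm\ve_k$, separately for even and odd $k$. Locally uniformly in $(b,r)$ we obtain
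\[
F_n(b,r)\to F(b,r)=\big(e^{b}\,\EE e^{r|N|-r^2/2},\ e^{-b}\,\EE e^{-r|N|-r^2/2}\big)=\big(e^b(1+y),\ e^{-b}(1-y)\big),
\]
where $y=2\Phi(r)-1\in(0,1)$. If $hg=1-y^2$, then $h(h+g-2)=(h-1)^2-y^2$. Hence for $h>1$ the condition $h+g>2$ is equivalent to $h>1+y$. It follows that $F$ is a homeomorphism from $(0,\infty)^2$ onto $D$.

Let $z\in D$, and take a closed disc in $D$ centered at $z$. For large $n$ the continuous map $w\mapsto z+w-F_n(F^{-1}(w))$ sends this disc into itself. By Brouwer's theorem it has a fixed point $w$, and then $F_n(F^{-1}(w))=z$. \qed

\subsection{Proof of Proposition \ref{p.irr}.}
Let $\zeta_0,\zeta_1,\dots$ be independent stationary centered Gaussian processes with covariance $e^{-t^2/2}$. Put
\[
X_j(t)=a_j\theta_j\big(\zeta_j(t/\theta_j)-\zeta_j(0)\big),\qquad X=\sum_{j\ge0}X_j ,
\]
where $a_0=2$, $\theta_0=1$, and $0<a_j\le2^{-j}$, $a_j\theta_j\ge j$ for $j\ge1$. We have $|X_j(t)|\le a_jD_j|t|$, where the variables $D_j=\sup_{t\ne0}|\zeta_j(t)-\zeta_j(0)|/|t|$ are i.i.d.\ with finite mean. So the series converges locally uniformly. Its variance is unbounded, and its increments are asymptotically uncorrelated by dominated convergence. Thus {\bf C} holds.

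We choose $a_j$, $\theta_j$ and $u_j\ge j$ inductively so that
\begin{equation}\label{plateau}
\big|\psi(u_j+i)/\psi(u_j)-3/4\big|<1/j,\qquad i=1,2 .
\end{equation}
It is enough to achieve this for the input $X_0+\dots+X_j$. Indeed, for that input $Q(0)$ is a.s.\ continuous in $c$ and has no atoms in $(0,\infty)$. The later terms change the input by at most $|t|\sum_{l>j}a_lD_l$, so \eqref{plateau} persists if the later $a_l$ are small enough.

Suppose that $X'=X_0+\dots+X_{j-1}$ has been chosen. Its variance is bounded by some $b^2$, and $\var X'(1)\ge2$. Write $\zeta=\zeta_j$, $a=a_j$, $N=\zeta'(0)$ and
\[
N^*=\sup_{t>0}\frac{\zeta(t)-\zeta(0)}t\ge N .
\]
We consider only values of $a$ with $\PP(aN^*=c)=0$. As $\theta_j\to\infty$, the variable $Q(0)$ for the input $X'+X_j$ converges a.s.\ to
\[
Q_a=\begin{cases}\infty,&aN^*>c,\\ \sup_{s\in\Z,\,s\ge0}\big(X'(s)-(c-aN)s\big),&aN^*<c.\end{cases}
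\]

Now let $a\to0$, and put $p_a=\PP(aN^*>c)\ge\Psi(c/a)$. By the Borell--TIS inequality, $\ln p_a\sim-c^2/(2a^2)$. On the other hand, $\PP(Q_a>y)\ge\Psi((y+c)/\sqrt2)$ for $y>0$. Since the tail of $Q_a$ decreases continuously to $p_a$, for small $a$ there is $u\ge c/a$ with $\PP(Q_a>u)=4p_a/3$.

The event $\{0<c-aN<a^3\}$ has probability $\Psi(c/a-a^2)-\Psi(c/a)=o(p_a)$. On the rest of $\{aN^*<c\}$,
\[
\beta:=\PP(Q_a>u\mid\zeta)\le\sum_{s\ge1}\Psi\Big(\frac{c/a+a^3s}b\Big)\to0 .
\]
There the Gaussian isoperimetric inequality gives, uniformly in $\zeta$,
\[
\PP(Q_a>u+1\mid\zeta)\le\Psi\big(\Psi^{-1}(\beta)+1/b\big)=o(\beta).
\]
Hence $\PP(Q_a>u+i)\sim p_a$ for $i=1,2$. Taking $a_j$ small, $u_j=u$ and then $\theta_j$ large yields \eqref{plateau}.

By \eqref{plateau}, any measure $\pi$ arising from the levels $u_j$ satisfies $\int e^{-\lambda}d\pi=\int e^{-2\lambda}d\pi=3/4$. So it has mass $3/4$ at $0$ and $1/4$ at $\infty$. For a window of three points, \eqref{mix} gives $h(u_j)\to3/4+3/4$ and $g(u_j)\to3/4$. \qed

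\subsection{Proof of Lemma \ref{l.coord}.}
Let $\mathcal S$ be the space of variables $w=\sum_{|k|\le K}a_kX(k)$ with $\sum a_k=\sum ka_k=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal S$ in $L^2$. For such $w$,
\[
\cov(X(s),w)=\frac12\sum_ka_k\sigma^2(k)-\frac12\sum_ka_k\sigma^2(s-k).
\]
The last sum is a fixed linear combination of second differences of $\sigma^2$ near $s$, so it tends to $0$ as $s\to\infty$. Since $\mathcal S$ has finite dimension, $\Pi X(s)$ converges to some $Z\in\mathcal S$, and
\begin{equation}\label{Z}
\cov(Z,w)=\lim_{s\to\infty}\cov(X(s),w)=\frac12\sum_ka_k\sigma^2(k).
\end{equation}

Put $N_K=X(1)-\Pi X(1)$. For $|t|\le K$ we have $X(t)-tX(1)\in\mathcal S$, because $X(0)=0$. Hence
\[
X(t)=\Pi X(t)+tN_K .
\]
Taking $t=K$ and using \eqref{growth}, we get $\var N_K\le\sigma^2(K)/K^2\to0$.

The variable $N_K$ is the unique element of least variance among the sums $\sum b_kX(k)$ with $\sum b_k=0$ and $\sum kb_k=1$. The substitution $b_k\mapsto-b_{-k}$ preserves these constraints and the variance. So $N_K$ has a representation with $b_{-k}=-b_k$, and then $\sum b_k\sigma^2(k)=0$. Applying \eqref{Z} to $\Pi X(t)=X(t)-X(0)-tN_K$ gives
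\[
\cov(Z,\Pi X(t))=\sigma^2(t)/2,\qquad|t|\le K .
\]
By the Cauchy--Schwarz inequality, $\var Z\ge\max_{|t|\le K}\sigma^2(t)/4$, which tends to infinity with $K$.

Define $\Lambda_K=Z/\var Z$ and $U_K(t)=\frac12\sigma^2(t)\Lambda_K-\Pi X(t)$. Then (a) holds and $\var\Lambda_K\to0$. These variables lie in $\mathcal S$, so they are orthogonal to $N_K$. Moreover $\cov(Z,U_K(t))=0$ and $\cov(Z,\Lambda_K)=1$. This proves (b), and by \eqref{Z} it also gives (c) for large $L_K$. \qed

\subsection{Proof of Lemma \ref{l.real}.}
Let $\gamma_j$, $|j|<n$, be the autocovariances of the differences of $W$. The Yule--Walker autoregressive extension provides a smooth, even and strictly positive function $f(\omega)=\sum_{j\in\Z}\gamma_je^{ij\omega}$ with these coefficients for $|j|<n$. Write
\[
\frac{3f(\omega)}{2+\cos\omega}=\sum_{j\in\Z}\rho_je^{ij\omega},
\]
and choose $J\ge n$ so large that the partial sum over $|j|\le J$ is strictly positive. The function
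\[
R(t)=\sum_{|j|\le J}\rho_j\,(1-|t-j|)_+
\]
is Lipschitz and has a nonnegative Fourier transform. It is therefore the covariance of a continuous stationary centered Gaussian process $\zeta$.

Let $X_0(t)=\int_0^t\zeta(s)\,ds$. For $|j|<n$ its unit increments have autocovariance
\[
\tfrac16\rho_{j-1}+\tfrac23\rho_j+\tfrac16\rho_{j+1}=\gamma_j .
\]
The variance function of $X_0$ has second derivative $2R$. So it is of class $C^2$, and for large $t$ it is affine with slope $\varphi_0=\sum_{|j|\le J}\rho_j>0$. The input $X=2cX_0/\varphi_0$ thus satisfies {\bf A} and {\bf B} with $\varphi=4c^2/\varphi_0$, and $2cX/\varphi=X_0$. \qed

\end{document}
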